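# Stable Targets, Known Velocities: Reducing Learning to Variance Reduction in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Matching replaces the single-sample target of conditional flow matching (CFM) by one with the same conditional mean and smaller variance. We study the computational content of such a target, however it is produced.

First, consider data smoothed by a Gaussian that is polynomially wider than the training noise. A nearly unbiased target that removes a fraction $\delta$ of the variance can be converted, through black-box calls, into the true velocity on essentially a fraction $\delta$ of the directions, and conversely. It follows that, for any class of distributions, efficiently learning its velocity fields is *equivalent* to efficiently shrinking the conditional covariance of nearly unbiased targets by an inverse-polynomial fraction, in every direction, on all Gaussian smoothings of the class.

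Second, consider sub-Gaussian data in $\mathbb R^d$ that are standard Gaussian outside a hidden subspace of fixed dimension. At a fixed noise level, $O(d)$ targets that each average two posterior samples suffice to learn the noised distribution in polynomial time.

Third, under cryptographic assumptions, halving the variance can be worth more than any polynomial increase in batch size. We give two families that are efficiently learnable from such targets but not from CFM targets. On both, every polynomial-time unbiased target keeps a $1-o(1)$ fraction of the CFM variance. One consists of Gaussian mixtures at low noise and assumes hardness of continuous LWE. The other works at every fixed noise level and assumes only one-way functions.

## 1 Introduction

Flow matching and stochastic interpolants (Lipman et al., 2023; Albergo et al., 2023) train a generative model by regression. A data point is mixed with noise, and a network predicts the velocity of the resulting path. The label is random, and only its conditional mean is the true velocity.

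Yang et al. (2026) identify the variance of this label as an obstacle to fast training. Building on Xu et al. (2023), their Stable Velocity Matching (StableVM) averages over $n$ reference points. The target stays unbiased, and its variance is $O(1/n)$ as $n\to\infty$ for a fixed distribution. This leaves open what can be achieved in polynomial time in high dimension, and how much it would help.

Two answers seem natural. Reducing variance should be much easier than learning the velocity, because the trainer knows the clean point and asks for only a modest improvement. The benefit should also be modest, because all unbiased targets give the same expected gradient, and a larger batch reduces noise too. We show that both answers fail in general.

- **Velocity extraction (Theorem 1).** For data with sufficiently wide Gaussian smoothing, a nearly unbiased target can remove variance only in as many directions as it computes the velocity. An inverse-polynomial reduction in every direction can therefore be boosted to zero variance, with small bias (Corollary 1). These results need no hardness assumption.

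- **Learning from reduced variance (Theorem 2).** For sub-Gaussian data, unbiased targets whose noise covariance is a known proper fraction of that of CFM reveal a hidden non-Gaussian subspace. With the other parameters fixed, $O(d)$ examples suffice, however many Gaussian moments the data match.

- **Limits of efficient targets (Theorems 3 and 4).** Assuming continuous LWE or one-way functions, we determine the bias–variance frontier of all polynomial-time targets on two explicit families, up to $o(1)$. Linear shrinkage attains it. On both families, halving the variance turns an intractable learning problem into a tractable one.

## 2 Preliminaries

**Flow Matching.** Let $x\sim q$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent, and let $x_t=\alpha_t x+\sigma_t\varepsilon$. Fix a time with $\alpha_t,\sigma_t>0$ and $c_t:=\sigma_t'-\alpha_t'\sigma_t/\alpha_t\neq0$. The conditional velocity is $(\alpha_t'/\alpha_t)x_t+c_t\varepsilon$, so predicting velocity and predicting noise differ by a known affine map. We work with

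$$s=\sigma_t/\alpha_t,\qquad y=x+s\varepsilon,\qquad e(y)=\mathbb E[\varepsilon\mid y].$$

We call $s$ the noise level and $e$ the velocity. Write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The CFM target is $\varepsilon$, with variance

$$V=\|\varepsilon-e(y)\|^2=\mathcal V_{\rm CFM}(t)/c_t^2\le d .$$

The problem depends only on the law of $x/s$. Rescaling the data therefore moves it to any other time.

**Targets.** A *target* is a randomized procedure $T(y,\varepsilon)\in\mathbb R^d$. It knows the clean point $x=y-s\varepsilon$. It may use a trained model and draw fresh samples from $q$. Define

$$\operatorname{Var}(T)=\|T-\mathbb E[T\mid y]\|^2,\qquad \operatorname{Bias}(T)=\|\mathbb E[T\mid y]-e(y)\|.$$

By exchangeability, StableVM is the target that adds $n-1$ fresh references to $x$ and averages with likelihood weights. Nearest-neighbor targets and targets with learned corrections also fit the definition. An *example* is an independent draw of $(x,\varepsilon,T)$. CFM examples can be simulated from samples of $q$, so a lower bound against all polynomial-time learners covers every architecture, optimizer and batch size of polynomial cost.

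**Shrinkage.** For any predictor $e_0(y)$ and $\lambda\in[0,1]$, the target $T=e_0+\lambda(\varepsilon-e_0)$ satisfies

$$\sqrt{\frac{\operatorname{Var}(T)}{V}}+\frac{\operatorname{Bias}(T)}{\|e-e_0\|}=1. \tag{1}$$

This trade of variance for bias requires no knowledge of $e$. We ask two questions. What must a procedure know in order to do better? What can a learner do with its output?

## 3 Variance Reduction as a Computational Resource

All proofs are in Appendix A. Algorithms on real inputs are measured in arithmetic operations.

### 3.1 Velocity Extraction: Reading the Velocity from a Target

Let $q_0$ be *any* distribution on $\mathbb R^d$, and let $q=q_0*\mathcal N(0,L^2I)$. Write $x=\tilde x+L\xi$, with $\tilde x\sim q_0$ and $\xi$ standard Gaussian. Put

$$h=\frac sL,\qquad \rho=\frac1{\sqrt{1+h^2}},\qquad W=\frac{y-\tilde x}{\sqrt{L^2+s^2}},\qquad w(y)=\mathbb E[W\mid y].$$

Thus $w$ is the velocity of $q_0$ at noise level $\sqrt{L^2+s^2}$, which can be any prescribed level. The vector $Z=(L\varepsilon-s\xi)/\sqrt{L^2+s^2}$ is standard Gaussian and independent of $(W,y)$. We have

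$$\varepsilon=\rho\,(hW+Z),\qquad e=\rho h\,w,\qquad V=\rho^2\big(d+h^2\|W-w\|^2\big). \tag{2}$$

For small $h$, the variance $V$ is close to its largest possible value $d$. The signal $e$ has scale $h$, so bias must be measured on that scale.

The posterior of $\zeta=\varepsilon/\rho$ is then almost a standard Gaussian shifted by $hw$. We can therefore call a target on *invented* noise, without knowing a clean point. Suppose its best affine approximation in $\zeta$ is $a+D\zeta$. Unbiasedness forces $a+hDw\approx hw$, that is,

$$(I-D)\,w\approx a/h .$$

For CFM, $D=I$ and this equation says nothing. Reducing variance makes $D$ smaller, and the equation starts to determine $w$.

---

**Algorithm 1** Velocity Extraction

**Require:** a point $y$, a target $T$, parameters $h,\eta$.

1. Draw $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,I)$, where $N=\lceil h^{-3}\rceil$.
2. Set $f_i=T(y,\rho\zeta_i)/\rho$ if $|\zeta_i|\le h^{-1/4}$, and $f_i=0$ otherwise.
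3. Set $\hat a=\frac1N\sum_i f_i$ and $\hat D=\frac1N\sum_i f_i\zeta_i^\top$.
4. Discard the singular values of $I-\hat D$ below $\eta$. Let $A^+$ be the pseudoinverse of what remains.
5. **Return** the orthogonal projection $\Pi=A^+(I-\hat D)$, and the point $\hat w$ nearest to $A^+\hat a/h$ in the centered ball of radius $d/\eta$.

---

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $q=q_0*\mathcal N(0,L^2I)$, $\delta\in[0,1]$, $\eta\in(0,\frac12]$ and $h=s/L\le(\eta/d)^C$.*

*(a) If $\operatorname{Bias}(T)\le\eta^2h$ and $\operatorname{Var}(T)\le(1-\delta)V$, then Algorithm 1 satisfies*

$$\mathbb E\operatorname{rank}\Pi\ge(\delta-7\eta)\,d,\qquad \|\hat w-\Pi w\|\le7\eta .$$

*(b) If in addition $\eta\le\delta/4$ and $\operatorname{Cov}(T\mid y)\preceq(1-\delta)\operatorname{Cov}(\varepsilon\mid y)$ almost surely, then $\|\hat w-w\|\le7\eta$.*

*(c) Conversely, suppose a procedure that sees only $y$ returns an orthogonal projection $\Pi$ and a vector $\hat w$, with $\mathbb E\operatorname{rank}\Pi\ge\delta d$ and $\|\hat w-\Pi w\|\le\eta$. Then $T=(I-\Pi)\varepsilon+\rho h\hat w$ has $\operatorname{Bias}(T)\le\eta h$ and $\operatorname{Var}(T)\le(1-\delta+2h^2)V$.*

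Parts (a) and (c) match: in this regime, the removable fraction of the variance is the fraction of directions in which the velocity is computable.

Part (b) yields a weak-to-strong equivalence in the spirit of boosting (Schapire, 1990). Fix any class $\mathcal C$ of distributions and an accuracy $\beta\in(0,1)$. Say that an object can be *built efficiently* if an algorithm, given samples of an unknown $q_0\in\mathcal C$, outputs a procedure computing it with probability at least $1-\beta$. Both must run in time polynomial in $d$, $1/\beta$, the noise levels involved and their reciprocals.

**Corollary 1.** *For every class $\mathcal C$, the following are equivalent.*

1. *For some $\delta\ge1/\operatorname{poly}(d)$ and all $L,s,\beta$, one can efficiently build a target for $q_0*\mathcal N(0,L^2I)$ at level $s$ with bias at most $\beta$ and $\operatorname{Cov}(T\mid y)\preceq(1-\delta)\operatorname{Cov}(\varepsilon\mid y)$ almost surely.*
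2. *The same holds with $\delta=1$, that is, with zero variance.*
3. *For every noise level and every $\beta$, one can efficiently build an estimator of the velocity of $q_0$ with $L^2$ error at most $\beta$.*

### 3.2 Spectral Learning: What Reduced Variance Reveals

Algorithm 1 calls the target on inputs of its own choosing. We now allow only ordinary examples, at an arbitrary noise level.

Let $e_0(y)=sy/(1+s^2)$ be the velocity of standard Gaussian data. Put $g=e-e_0$, $G=\mathbb E\,gg^\top$ and $\Sigma=\mathbb E\operatorname{Cov}(\varepsilon\mid y)$. For centered data with identity covariance,

$$G+\Sigma=\mathbb E(\varepsilon-e_0)(\varepsilon-e_0)^\top=\frac{I}{1+s^2}.$$

The CFM noise is thus smaller exactly where the signal is larger, and the second moment of the residual reveals nothing. Scaling the noise down breaks this cancellation.

Call $T$ a *$\kappa$-target* if it is unbiased and $\mathbb E\operatorname{Cov}(T\mid y)=\kappa\Sigma$. The average of $r$ conditionally independent posterior draws of $\varepsilon$ is a $(1/r)$-target. Call a vector $z$ *$K$-sub-Gaussian* if $\mathbb Ee^{\langle v,z\rangle}\le e^{K^2|v|^2/2}$ for all $v$. Posterior averages of $\varepsilon$ are $1$-sub-Gaussian by Jensen's inequality.

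**Theorem 2.** *Let $T$ be a $\kappa$-target with known $\kappa<1$. Let $x$ and $T$ be $K$-sub-Gaussian, with $K\ge1$, and let $p$ be the law of $y$. Fix $k\in\{1,\dots,d\}$ and $\eta\in(0,1)$, and put $J=\min_{\dim U=k}\|P_{U^\perp}g\|^2$, where $P$ denotes orthogonal projection. From*

$$n=O\!\left(\frac{K^4k^2(1+s^{-2})^2}{(1-\kappa)^2\eta^4}\,d+\frac{(2+2K^2/s^2)^{k/2}}{\eta^2}\right)$$

*examples, an algorithm running in time $\operatorname{poly}(n,d)$ outputs a Gaussian mixture $\hat p$ such that, with probability at least $0.9$,*

$$\operatorname{TV}(p,\hat p)\le\tfrac12\sqrt{(1+s^{-2})J}+\eta .$$

*If $q$ is the product of a law on a $k$-dimensional subspace and a standard Gaussian on its complement, then $J=0$.*

For comparison, statistical query algorithms working from samples of $q$ can require complexity $d^{\Omega(r)}$ when the hidden marginal matches $r$ Gaussian moments, already for $k=1$ (Diakonikolas et al., 2017).

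### 3.3 Limits of Polynomial-Time Targets

In this subsection the data distribution depends on a random secret. Algorithms receive samples but not the secret, and their running time includes training. The quantities $V$, $\operatorname{Var}$, $\operatorname{Bias}^2$ and the learning error in the lower bounds are averaged over the secret. The proofs are unchanged if $\mathbb E[T\mid y]$ is also conditioned on a trained model.

**Gaussian Mixtures.** Fix $A>0$ and set

$$\gamma=2\sqrt d,\qquad \Gamma^2=\gamma^2+d^{-2A},\qquad \Delta=\sqrt{2\pi}\,\gamma/\Gamma^2,\qquad b=d^{-A}/\Gamma .$$

For a unit vector $u$, let $q_u$ be the law of $(\Delta j+b\xi)u+x_\perp$. Here $j\in\mathbb Z$ has weights proportional to $e^{-\pi j^2/\Gamma^2}$, $\xi\sim\mathcal N(0,1)$ and $x_\perp\sim\mathcal N(0,I-uu^\top)$, all independent. This is the homogeneous continuous LWE distribution of Bruna et al. (2021), rescaled by $\sqrt{2\pi}$.

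**Assumption H.** For every fixed $A>0$ and uniformly random $u$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing samples of $q_u$ from samples of $\mathcal N(0,I)$.

Bruna et al. (2021) base this hardness on worst-case lattice problems with polynomial approximation factors, by a quantum reduction. Gupte et al. (2022) give a classical reduction from LWE to continuous LWE.

**Theorem 3.** *Assume H. Fix $B\ge1$, and take the family $q_u$ with $A=B+2$ at noise level $s=1/d$.*

*(a) Every polynomial-time target satisfies, for all large $d$,*

$$\sqrt{\frac{\operatorname{Var}(T)}V}+\frac{\operatorname{Bias}(T)}{\|e-e_0\|}\ge1-d^{-B}.$$

*(b) Consider the task of outputting, with probability at least $0.9$, a Gaussian mixture within total variation $0.1$ of $p$. It is solvable in polynomial time from any $1$-sub-Gaussian $\kappa$-target with known $\kappa\le1-1/\operatorname{poly}(d)$. Every polynomial-time algorithm given CFM examples fails at it for all large $d$.*

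By Eq. (1), part (a) is tight up to $d^{-B}$ along the whole frontier.

**Every Fixed Noise Level.** Theorem 3 uses small noise, or equivalently data of large scale. The next result has coordinates of unit size and includes the high-noise regime for which StableVM was designed.

**Theorem 4.** *Assume that there are one-way functions secure against polynomial-size circuits. Then there is an efficiently samplable family on $\{\pm1\}^d$ with the following properties at every fixed $s>0$. The variance is $V=\Theta(d)$. Given the secret, the velocity is computable in polynomial time to negligible $L^2$ error. Moreover:*

*(a) Every polynomial-time target has $\sqrt{\operatorname{Var}(T)}+\operatorname{Bias}(T)\ge(1-o(1))\sqrt V$. Shrinkage toward a fixed predictor attains this frontier.*

*(b) Every polynomial-time learner given CFM examples has $\|\hat e-e\|^2\ge(1-o(1))V$.*

*(c) Let $\delta\ge1/\operatorname{poly}(d)$ be known. Let $T$ be any unbiased target with $\mathbb E\operatorname{Var}(T_j\mid y)\le(1-\delta)\mathbb E\operatorname{Var}(\varepsilon_j\mid y)$ for every secret and coordinate $j$. From $O(\delta^{-2}\log d)$ examples, a polynomial-time learner achieves $\|\hat e-e\|^2=O(d^{1/3})$ with probability at least $1-1/d$.*

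Here logarithmically many examples with one percent less variance per coordinate achieve what no polynomial amount of CFM training can.

## 4 Related Works

**Variance-Reduced Targets.** Targets have been averaged over random references (Xu et al., 2023; Bertrand et al., 2025; Yang et al., 2026) and over nearest neighbors (Niedoba et al., 2024; Stoica et al., 2026). Shlenskii et al. (2026) observe that the weights degenerate as image resolution grows. These works study particular estimators, whereas Theorems 1, 3 and 4 treat the target as a black box. That a known score reduces variance is the zero-variance principle of Assaraf & Caffarel (1999), and it also underlies target score matching (De Bortoli et al., 2024). Theorem 1(c) is an instance of that principle. Parts (a) and (b) supply a converse.

**Hardness of Learning Diffusion Models.** The closest earlier result is that of Song (2024), who proves from continuous LWE that score estimation is hard. See also Chewi et al. (2025) and Montanari & Vu (2025). A score estimator sees only the noisy point and must have small error. A target also sees the clean point, obtains unbiasedness for free, and may keep almost all of its error. Theorem 3(a) shows that hardness extends from the zero-variance endpoint to this much weaker task. The use of pseudorandom functions to make distributions unlearnable goes back to Kearns et al. (1994).

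**Hidden Subspaces and Richer Observations.** The matrix $G$ and its logarithmic Sobolev bound come from certified dimension reduction (Zahm et al., 2022). Sasaki et al. (2016) use log-density gradients for non-Gaussian component analysis. The new step in Theorem 2 is that any proportional variance reduction makes $G$ estimable. Two posterior draws form one step of a reversible Markov chain, and Gaitonde et al. (2025) show that observing dynamics likewise bypasses hardness for Markov random fields.

## 5 Conclusion

For widely smoothed data, removing variance with small bias amounts to computing the velocity in a corresponding number of directions. On our two hard families, under the stated assumptions, a small reduction gives a superpolynomial speedup and cannot be produced efficiently.

The results concern targets for the independent Gaussian coupling. They do not cover changes of coupling or control variates applied to gradients. Our learners use second moments of the targets, and we do not claim the same speedup for plain SGD. The lower bounds are consistent with the fixed-distribution asymptotics of StableVM and with its empirical gains on images.

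## A Proofs

### A.1 Proof of Velocity Extraction (Theorem 1)

Write $O^*(z)$ for a quantity of norm at most $(d/\eta)^{C_0}z$, where the absolute constant $C_0$ may vary but does not depend on $C$. Since $d/\eta\ge2$, this absorbs absolute constants. We take $C$ large enough that each of the finitely many terms $O^*(h^r)$ below, with $r\ge\frac12$, is at most $\eta^2$.

Given $y$, let $\pi$ be the law of $\zeta=hW+Z$, and let $\phi=\mathcal N(0,I)$. Define

$$f(\zeta)=T(y,\rho\zeta)/\rho,\qquad b(y)=\mathbb E_\pi f-hw,\qquad u(y)=\mathbb E_\pi|f|^2 .$$

Expectations include the internal randomness of $T$. The hypotheses, Eq. (2) and $\|w\|^2\le d$ give

$$\|b\|\le\sqrt2\,\eta^2h,\qquad \mathbb Eu\le(1-\delta)(1+h^2)d+\|hw+b\|^2\le(1-\delta)d+3h^2d\le2d. \tag{3}$$

Put $M=(d/\eta)^4$. Call $y$ *good* if $\mathbb E[e^{|W|^2/(4d)}\mid y]\le M$ and $u(y)\le dM$. Since $\mathbb Ee^{|W|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$, Markov's inequality shows that $y$ is good with probability at least $1-4/M$. For good $y$, the quantities $u$, $|w|$ and $\mathbb E_\pi|\zeta|^{12}$ are $O^*(1)$. Fix a good $y$ in Steps 1–3.

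**Step 1: Linearizing the posterior.** Let $\mathcal B=\{|\zeta|\le h^{-1/4}\}$. We have

$$\frac{d\pi}{d\phi}(\zeta)=\mathbb E[e^{z}\mid y],\qquad z=h\langle W,\zeta\rangle-\tfrac12h^2|W|^2,$$

where the expectation is over $W$. On $\mathcal B$,

$$z\le h^{3/4}|W|\le\frac{|W|^2}{8d}+1,\qquad z^2\le2h^{3/2}|W|^2+\tfrac12h^4|W|^4 .$$

The inequality $|e^z-1-z|\le\frac12z^2e^{\max(z,0)}$ therefore bounds $|e^z-1-h\langle W,\zeta\rangle|$ by an absolute constant times $d^2h^{3/2}e^{|W|^2/(4d)}$. Hence, uniformly on $\mathcal B$,

$$\frac{d\pi}{d\phi}(\zeta)=1+h\langle w,\zeta\rangle+O^*(h^{3/2})=1+O^*(h^{3/4})\ge\frac1{1+\eta}. \tag{4}$$

**Step 2: The linear equation.** Let $a=\mathbb E_\phi[f\mathbf 1_{\mathcal B}]$ and $D=\mathbb E_\phi[f\zeta^\top\mathbf 1_{\mathcal B}]$. Bessel's inequality and Eq. (4) give

$$\|D\|_F^2\le\mathbb E_\phi[|f|^2\mathbf 1_{\mathcal B}]\le(1+\eta)u. \tag{5}$$

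By Eqs. (4) and (5), $\mathbb E_\pi[f\mathbf 1_{\mathcal B}]=a+hDw+O^*(h^{3/2})$. Also $\pi(\mathcal B^c)\le h^3\mathbb E_\pi|\zeta|^{12}=O^*(h^3)$, so $\mathbb E_\pi[f\mathbf 1_{\mathcal B^c}]=O^*(h^{3/2})$ by Cauchy–Schwarz. These two expectations sum to $hw+b$. Thus

$$a/h=(I-D)w+b/h+O^*(h^{1/2}).$$

**Step 3: Sampling error.** By Eq. (5), $\mathbb E|\hat a-a|^2\le2uh^3$ and $\mathbb E\|\hat D-D\|_F^2\le2uh^{5/2}$. By Markov's inequality, except with probability $1/M$, we have $\hat a-a=O^*(h^{3/2})$ and $\|\hat D-D\|_F=O^*(h)$.

Let $\mathcal E$ be the event that $y$ is good and these two bounds hold. Then $\Pr(\mathcal E^c)\le5/M$. On $\mathcal E$,

$$|\hat a/h-(I-\hat D)w|\le|b|/h+\eta^2,\qquad \|\hat D\|_F^2\le(1+\eta)u+\eta. \tag{6}$$

**Step 4: Rank.** Every unit vector $v\in\ker\Pi$ has $|(I-\hat D)v|\le\eta$, and so $|\hat Dv|\ge1-\eta$. Summing over an orthonormal basis of $\ker\Pi$ gives $d-\operatorname{rank}\Pi\le\|\hat D\|_F^2+2\eta d$. By Eqs. (3) and (6),

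$$\mathbb E[d-\operatorname{rank}\Pi]\le(1+\eta)\mathbb Eu+\eta+2\eta d+5d/M\le(1-\delta+7\eta)d .$$

**Step 5: Accuracy.** Since $\|A^+\|_{\rm op}\le1/\eta$, on $\mathcal E$ we have $|A^+\hat a/h-\Pi w|\le|b|/(\eta h)+\eta$. Let $\mathrm{cl}$ be the projection onto the ball of radius $d/\eta$. It is $1$-Lipschitz, so

$$\|\hat w-\mathrm{cl}(\Pi w)\|^2\le(\sqrt2+1)^2\eta^2+\frac{4d^2}{\eta^2}\cdot\frac5M\le26\eta^2 .$$

Moreover, $\|\mathrm{cl}(\Pi w)-\Pi w\|^2\le(\eta/d)^2\,\mathbb E|W|^4\le3\eta^2$. As $\sqrt{26}+\sqrt3<7$, part (a) follows.

**Part (b).** By symmetry, $\mathbb E_\phi[\zeta\mathbf 1_{\mathcal B}]=0$. We may therefore replace $f$ by $f-\mathbb E_\pi f$ in the definition of $D$. For good $y$, Cauchy–Schwarz and Eq. (4) give

$$\|D\|_{\rm op}^2\le(1+\eta)\|\operatorname{Cov}_\pi f\|_{\rm op}\le(1+\eta)(1-\delta)\big(1+O^*(h^2)\big)\le(1-3\eta)\big(1+O^*(h^2)\big).$$

On $\mathcal E$ this yields $\|\hat D\|_{\rm op}\le1-\frac32\eta+O^*(h)\le1-\eta$. No singular value is discarded, so $\Pi=I$. Now repeat Step 5 with $w$ in place of $\Pi w$.

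**Part (c).** By Eq. (2),

$$(T-e)/\rho=(I-\Pi)Z+h(I-\Pi)(W-w)+h(\hat w-\Pi w).$$

The first two terms have mean zero given $(y,\Pi,\hat w)$, so the bias is at most $\eta h$. The three terms are orthogonal in $L^2$. Hence

$$\operatorname{Var}(T)\le\|T-e\|^2\le\rho^2\big((1-\delta)d+h^2d+h^2\eta^2\big)\le(1-\delta+2h^2)V .\qquad\square$$

### A.2 Proof of the Equivalence (Corollary 1)

*1 implies 3.* Given a level $r$ and an accuracy $\beta$, choose $\eta=\min(\delta/4,\beta/7)$, $h=(\eta/d)^C$, $L=r/\sqrt{1+h^2}$ and $s=hL$. Samples of the smoothed law are obtained by adding noise to samples of $q_0$. Build a target with accuracy parameter $\eta^2h$ and apply Theorem 1(b). All costs are polynomial.

*3 implies 2.* Build an estimator $\hat w$ at level $\sqrt{L^2+s^2}$ with accuracy parameter $\beta^2/2$. Draw once, and then fix, all coins and samples that it uses. By Markov's inequality, the resulting deterministic function has error at most $\beta$, except with total probability at most $\beta^2/2+\beta^2/4\le\beta$. The target $\rho h\hat w(y)$ then has zero variance and bias at most $\beta$, since $\rho h\le1$.

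*2 implies 1* is immediate. $\square$

### A.3 Proof of Spectral Learning (Theorem 2)

Split the examples into two groups of size $m=n/2$.

**The subspace.** From the first group, form

$$\hat G=\frac1{(1-\kappa)m}\sum_{i=1}^m\Big[(T_i-e_0(y_i))(T_i-e_0(y_i))^\top-\kappa\,(\varepsilon_i-e_0(y_i))(\varepsilon_i-e_0(y_i))^\top\Big].$$

The two outer products have means $G+\kappa\Sigma$ and $G+\Sigma$, so $\mathbb E\hat G=G$. The vector $e_0(y)$ is $K$-sub-Gaussian, so both residuals are $2K$-sub-Gaussian.

For $m\ge d$, the empirical second moment of such vectors has operator-norm error $O(K^2\sqrt{d/m})$ with probability at least $0.99$ (Wainwright, 2019, Theorem 6.5). Our choice of $n$ therefore gives, with probability at least $0.98$,

$$\|\hat G-G\|_{\rm op}\le\omega:=\frac{\eta^2}{2k(1+s^{-2})}.$$

Let $U$ be the span of the top $k$ eigenvectors of $\hat G$. Since $U$ maximizes $\operatorname{tr}(P_U\hat G)$, we have $\operatorname{tr}(P_{U^\perp}G)\le J+2k\omega$.

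Let $p_0=\mathcal N(0,(1+s^2)I)$. Tweedie's formula gives $g=-s\nabla\log(p/p_0)$. Let $p'$ be the product of the marginal of $p$ on $U$ and the marginal of $p_0$ on $U^\perp$. Apply the Gaussian logarithmic Sobolev inequality to the conditional law of $P_{U^\perp}y$ given $P_Uy$, and average. This gives

$$\operatorname{KL}(p\,\|\,p')\le\frac{1+s^2}2\,\|P_{U^\perp}\nabla\log(p/p_0)\|^2=\frac{1+s^{-2}}2\operatorname{tr}(P_{U^\perp}G).$$

By Pinsker's inequality, $\operatorname{TV}(p,p')\le\frac12\sqrt{(1+s^{-2})J}+\eta/2$.

**The marginal on $U$.** Using the second group, let $\hat p$ be the product of $\frac1m\sum_i\mathcal N(P_Ux_i,s^2I_U)$ and the marginal of $p_0$ on $U^\perp$. We bound its error as in Goldfeld et al. (2020). Let $r$ be the density of $z=P_U(x+s\varepsilon/\sqrt2)$. Bounding the pointwise variance of the kernel estimate by its second moment gives

$$\mathbb E\operatorname{TV}(\hat p,p')\le\frac{(4\pi s^2)^{-k/4}}{2\sqrt m}\int_U\sqrt r .$$

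The vector $z$ is $K_1$-sub-Gaussian with $K_1^2=K^2+s^2$. Integrating its moment generating function against a Gaussian gives $\mathbb Ee^{|z|^2/(4K_1^2)}\le2^{k/2}$. Cauchy–Schwarz against the density of $\mathcal N(0,2K_1^2I_U)$ then gives $(\int\sqrt r)^2\le(8\pi K_1^2)^{k/2}$. Thus

$$\mathbb E\operatorname{TV}(\hat p,p')\le\frac{(2+2K^2/s^2)^{k/4}}{2\sqrt m}.$$

By Markov's inequality, this distance is at most $\eta/2$ with probability at least $0.98$. The triangle inequality proves the bound. In the product case, $p/p_0$ depends only on the hidden subspace, so $g$ lies in it and $J=0$. $\square$

### A.4 Proof for Gaussian Mixtures (Theorem 3)

A subscript $u$ denotes the component along $u$. Poisson summation shows that $x_u$ is $1$-sub-Gaussian and that $\mathbb Ex_u^2=1+O(e^{-d})$. Note that $\Delta=\Theta(d^{-1/2})$.

Let $\nu=\|\varepsilon_u-e_u\|^2$. Rounding $y_u=\Delta j+b\xi+s\varepsilon_u$ to $\Delta\mathbb Z$ recovers $j$, except with probability $e^{-\Omega(d)}$. The remainder divided by $s$ is an estimator of $\varepsilon_u$. Hence

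$$\nu\le b^2/s^2+e^{-\Omega(d)},\qquad \sqrt{d\nu}=O(d^{-B-1}).$$

Put $c=1/(1+s^2)$ and $R=\varepsilon-e_0(y)=c(\varepsilon-sx)$. Its component $R_\perp$ orthogonal to $u$ is Gaussian with variance $c$ per coordinate, and is independent of $y$ given $u$. Therefore $g$ is parallel to $u$, and

$$V=(d-1)c+\nu,\qquad \|g\|^2=\|R_u\|^2-\nu=c+o(d^{-B}).$$

**Part (a).** Put $\theta_1=\sqrt{\operatorname{Var}(T)/V}$ and $\theta_2=\operatorname{Bias}(T)/\|g\|$. Suppose that $\theta_1+\theta_2<1-d^{-B}$ for infinitely many $d$, and restrict to those $d$.

Decompose $\tilde T=T-e_0$ as $g+\mathsf b+\mathsf n$, where $\mathsf b$ is the conditional bias and $\mathsf n$ has conditional mean zero. Then $\|\tilde T\|=O(\sqrt d)$. Averaging also over $u$, Cauchy–Schwarz gives

$$\lambda_\parallel:=\mathbb E[\tilde T_uR_u]=\|g\|^2+\mathbb E[\mathsf b_ug_u]+\mathbb E[\mathsf n_u(\varepsilon_u-e_u)]\ge c(1-\theta_2)-o(d^{-B}),$$

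$$\lambda_\perp:=\frac{\mathbb E\langle\tilde T,R_\perp\rangle}{d-1}=\frac{\mathbb E\langle\mathsf n,R_\perp\rangle}{d-1}\le c\,\theta_1+o(d^{-B}).$$

So $\lambda_\parallel-\lambda_\perp\ge d^{-B}/2$ for large $d$.

We use this gap to recover an unknown $u$. Draw a Haar orthogonal matrix $O$. Run the target, including its training, on fresh samples multiplied by $O$. Record $Q=O^\top\tilde TR^\top O$. The vector $Ou$ is uniform, and the law of $Q$ is invariant under conjugation by orthogonal matrices that fix $u$. Hence

$$\mathbb EQ=\lambda_\parallel uu^\top+\lambda_\perp(I-uu^\top).$$

Replace $Q$ by zero when $|R|>d$. Since $R$ is $1$-sub-Gaussian, this changes the mean by $e^{-\Omega(d)}$, and it ensures $\mathbb E\|Q\|_F^2=O(d^3)$. Polynomially many independent runs therefore estimate the displayed matrix to Frobenius error $d^{-B-2}$, with probability $1-o(1)$. By the Davis–Kahan theorem, the top eigenvector $\hat u$ of the symmetrized estimate is within $O(d^{-2})$ of $\pm u$.

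Finally, take a fresh sample $x$ and accept if $\langle x,\hat u\rangle$ is within $\Delta/10$ of $\Delta\mathbb Z$. Under $q_u$, this happens with probability $1-o(1)$. Under $\mathcal N(0,I)$, it happens with probability $\frac15+o(1)$, whichever unit vector $\hat u$ was produced. This contradicts H.

**Part (b).** The upper bound is Theorem 2 with $k=K=1$ and $J=0$.

For the lower bound, the lattice test above shows that $\operatorname{TV}(p,p_0)\ge0.8-o(1)$. Run the learner and let $E=\{\hat p>p_0\}$. Draw a fresh noised sample $y$ and an independent $y'\sim p_0$, and compute $\mathbf 1_E(y)-\mathbf 1_E(y')$. For standard Gaussian data, this statistic has mean zero. For $q_u$, whenever the learner succeeds,

$$p(E)-p_0(E)\ge\operatorname{TV}(p,p_0)-0.2\ge0.6-o(1).$$

If the success probability is at least $0.9$, the mean is at least $0.44-o(1)$. This contradicts H. $\square$

### A.5 Proof at Every Fixed Noise Level (Theorem 4)

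We predict $x$ instead of $\varepsilon$, replacing $T$ by $y-sT$ and $e$ by $m=\mathbb E[x\mid y]$. This multiplies all errors by the fixed number $s$. Constants may depend on $s$. A polynomial-time algorithm reads only polynomially many bits of its real inputs, and the reductions simulate these with negligible error.

**The family.** Let $\ell=\lfloor d^{1/3}\rfloor$. One-way functions give a pseudorandom function $F_z:\{\pm1\}^\ell\times[d]\to\{\pm1\}$ with key $z\in\{0,1\}^\ell$ (Håstad et al., 1999; Goldreich et al., 1986). That is, no polynomial-size circuit with oracle access distinguishes it from a random function with non-negligible advantage.

Split the coordinates into a *header* of size $\ell^2$, a *key block* of $\ell$ pairs, and a *body* of size $N=d-\ell^2-2\ell$. The secret consists of independent uniform keys $z,z'$ and a uniformly random subset $S$ of the body. To generate a sample, draw $\omega\in\{\pm1\}^\ell$ uniformly and fill the coordinates as follows.

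- The header repeats each bit of $\omega$ exactly $\ell$ times.
- In pair $j$ of the key block, position $z_j\in\{0,1\}$ holds $F_{z'}(\omega,j)$.
- Each body coordinate $j\in S$ holds $F_z(\omega,j)$.
- All other coordinates, called *free*, are independent uniform signs.

Let $\mathcal J$ be the set of coordinates filled by $F$.

**Pseudorandomness.** Even given $S$, polynomially many samples are indistinguishable from *null* samples, in which all non-header coordinates are free. To see this, first replace $F_{z'}$ by a random function, in a reduction that chooses $z$ and $S$ itself. The strings $\omega$ are distinct except with negligible probability. The key block is then uniform and independent of $z$. We can now replace $F_z$ by a random function as well.

**The posterior mean.** The signs of the header block sums recover $\omega$ from $y$, except with probability at most $\ell e^{-\ell/(2s^2)}$. Thus $\mathbb E[x\mid y,\omega]$ is negligibly close in $L^2$ to a function of $y$, and hence to $m$. Up to negligible $L^2$ error,

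$$m_j=x_j\ \text{ on the header and on }\mathcal J,\qquad m_j=\tanh(y_j/s^2)\ \text{ on free coordinates}. \tag{7}$$

Given the secret, this is computable in polynomial time from the decoded $\omega$.

Let $\mu(y)$ equal the decoded header on the header, and $\tanh(y_j/s^2)$ elsewhere. Put $R=x-\mu$ and $\tilde T=T-\mu$. By sign symmetry, $\mathbb ER_j^2$ equals the same constant $c>0$ for every non-header coordinate. By Eq. (7), both $V$ and $\|m-\mu\|^2$ equal $cN/2+O(\ell)$. In particular, Eq. (1) shows that shrinkage toward $\mu$ attains the frontier in (a).

**Part (a).** We may assume that $\operatorname{Var}(T)$ and $\operatorname{Bias}(T)^2$ are at most $V$, so $\|\tilde T\|^2=O(d)$. Define

$$A_1=\mathbb E\sum_{j\in S}\tilde T_jR_j,\qquad A_0=\mathbb E\sum_{j\in\text{body}\setminus S}\tilde T_jR_j .$$

Multiply the difference of the two sums by $\mathbf 1\{|\tilde T|\le d^2\}$. Since $|R|\le2\sqrt d$, this changes its mean by $O(d^{-1/2})$. The truncated statistic is polynomially bounded and efficiently computable from samples and $S$. Under the null, $S$ is independent of $(\tilde T,R)$, so its mean is zero. Pseudorandomness gives

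$$A_1=A_0+o(1). \tag{8}$$

By Eq. (7), up to negligible error, $R_j=x_j-m_j$ on free coordinates and $R_j=m_j-\mu_j$ on $S$. The former is orthogonal to all functions of $y$, and the latter is a function of $y$, given the secret. Cauchy–Schwarz yields

$$A_0\le\sqrt{\operatorname{Var}(T)}\sqrt{cN/2}+o(1),\qquad A_1\ge cN/2-\operatorname{Bias}(T)\sqrt{cN/2}-o(1).$$

Combining these with Eq. (8) proves (a).

**Part (b).** View the learned predictor as a target $T$. We may assume $\|T-m\|^2\le V$, so Eq. (8) holds. Given $y$ and the secret, $T$ is independent of $x$. Hence $A_0=o(1)$, and so $A_1=o(1)$. Therefore

$$\|T-m\|^2\ge\mathbb E\sum_{j\in S}(\tilde T_j-R_j)^2-o(1)\ge cN/2-2A_1-o(1)=(1-o(1))V .$$

**Part (c).** Fix the secret. Unbiasedness, the variance hypothesis and Eq. (7) give, up to negligible error,

$$\mathbb E[\tilde T_jR_j]=c\quad(j\in\mathcal J),\qquad \mathbb E[\tilde T_jR_j]\le c\sqrt{1-\delta}\le c(1-\delta/2)\quad(j\text{ free}).$$

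Each product has second moment at most $4\,\mathbb E\tilde T_j^2\le20$. With $O(\delta^{-2}\log d)$ examples, the median-of-means estimator finds all these means to within $c\delta/8$, with probability at least $1-1/d$.

Thresholding at $c(1-\delta/4)$ recovers $\mathcal J$, and hence both $S$ and $z$. The learner evaluates Eq. (7) on the header and the body, and outputs zero on the key block. Its squared error is at most $2\ell+o(1)=O(d^{1/3})$. $\square$
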